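# Finding a feasible freight allocation is strongly NP-hard without the lane cost balancing constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Qin and Xu (2012) studied freight allocation under four side constraints: minimum quantity commitments, quantity limits on carriers, quantity limits on alliances, and lane cost balancing. They proved that finding a feasible solution is strongly NP-hard, and left open whether it remains NP-hard when only the balancing constraint is relaxed. We prove that it remains strongly NP-hard, even if every alliance has two carriers and at most one lane has an alliance limit. We then classify all sixteen combinations of the constraints. Feasibility is strongly NP-complete when the commitments and at least two other constraints are imposed, and is decidable in polynomial time otherwise. With balancing, hardness persists when the commitments and the cost bound may be missed by arbitrarily large constant factors. For any fixed number of lanes, the full problem can be solved optimally in pseudo-polynomial time.

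## 1. Introduction

This paper concerns a planning task of a retailer's buying office, called the shipper, as described by Lim et al. (2012). Once a year, the shipper signs contracts with ocean carriers and divides the forecast freight of every shipping lane among them. A carrier accepts a contract only if its total volume reaches its minimum quantity commitment (MQC).

Three further rules restrict the allocation. No carrier may take too large a share of a lane. The same holds for each alliance of carriers. Finally, the cost of a lane must stay within a given percentage of its cost at the lowest rate among the contracted carriers. The resulting model is the freight allocation problem with lane cost balancing constraint (FAPLCB).

The main theorem of Lim et al. (2012) says that finding a feasible solution to the FAPLCB is strongly NP-hard. Their second theorem gives a polynomial algorithm when both the alliance limits and the balancing constraint are relaxed. They left open the case in which only the balancing constraint is relaxed. Prices play no part in that case. A carrier is described by one number and its alliance, and all carriers face the same limits.

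We show that this case is already strongly NP-hard, with alliances of two carriers and an alliance limit on a single lane. Neither number can be lowered unless P = NP. We also determine exactly which combinations of constraints make feasibility hard, and how its complexity depends on the number of lanes. The balancing constraint adds a further difficulty: with it, even a very rough approximation to a feasible solution is hard to find.

Section 2 reviews earlier results. Section 3 gives the model and states the theorems. Section 4 presents the algorithms, and Section 5 concludes. The reductions are in the appendices.

## 2. Related works

Lim et al. (2006) showed that minimizing cost in the transportation problem with MQC is strongly NP-hard, although a feasible solution is easy to find. Later procurement models added seasonal volume guarantees (Lim et al., 2008) and quantity discounts with carrier limits (Qin et al., 2012). The closest work is Lim et al. (2012), from which we take the model and the open question. We compare our results with the statements in that article. We have not consulted its online proofs and do not rely on them.

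Minimum quantities have also been studied in network flows. Krumke and Thielen (2011) proved strong NP-hardness and inapproximability for the minimum cost version, and gave a pseudo-polynomial algorithm for series-parallel graphs. Thielen and Westphal (2013) obtained corresponding results for maximum flows. Sieber (2020) treats further problems of this type. In the flow problems, a reduction may choose the network and its individual capacities. Here every carrier can serve every lane under the same limits, so those hardness results do not transfer directly. We know of no earlier answer to the question of Lim et al. (2012).

We borrow two ideas. The way we fill lanes in Appendix A.2 follows the majorization argument of Gale (1957) and Ryser (1957). Our treatment of the balancing constraint draws on stopping sets in coding theory, which are sets that meet no parity check in exactly one element. The largest stopping set is found by repeated deletion (Di et al., 2002), and Section 4.1 adapts that procedure. A smallest nonempty one is hard to find or approximate (Krishnan and Shankar, 2007; McGregor and Milenkovic, 2010). Appendix B uses the same "never exactly one" mechanism, combined with price levels and commitments.

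## 3. Problem description and formulation

Let $I$ be a set of $m$ carriers, partitioned into alliances $A_1,\dots,A_g$, and let $J$ be a set of $n$ lanes. Lane $j$ has a demand $d_j$, a carrier limit $u_j\le d_j$ and an alliance limit $a_j\le d_j$. The percentage limits are thus $u_j/d_j$ and $a_j/d_j$. Carrier $i$ quotes the price $p_{ij}$ on lane $j$. These data are positive integers, and the commitment $b_i$ of carrier $i$ is a nonnegative integer. For a rational balancing factor $\alpha\ge0$, write $\theta=1+\alpha/100$.

The FAPLCB asks for a selection $S\subseteq I$ and real quantities $x_{ij}\ge0$, for $i\in S$ and $j\in J$, that minimize $\sum_{i,j}p_{ij}x_{ij}$ subject to

$$\sum_{i\in S}x_{ij}=d_j\qquad (j\in J),\tag{1}$$

$$\sum_{j\in J}x_{ij}\ge b_i\qquad (i\in S),\tag{2}$$

$$x_{ij}\le u_j\qquad (i\in S,\ j\in J),\tag{3}$$

$$\sum_{i\in S\cap A_k}x_{ij}\le a_j\qquad (1\le k\le g,\ j\in J),\tag{4}$$

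$$\sum_{i\in S}p_{ij}x_{ij}\le\theta\, d_j\min_{i\in S}p_{ij}\qquad (j\in J).\tag{5}$$

The four *side constraints* are the MQC constraint (2), the carrier limit (3), the alliance limit (4) and the balancing constraint (5). To *relax* one is to delete it. This is equivalent to taking $b_i=0$, $u_j=d_j$, $a_j=d_j$ or $\theta=\max p_{ij}$, respectively.

For a given $S$, the problem is a linear program, so deciding feasibility is in NP. We use standard facts on NP-completeness from Garey and Johnson (1979). We write $z^+=\max\{z,0\}$ and $b(S)=\sum_{i\in S}b_i$.

Our main result answers the open question.

**Theorem 1.** *With the balancing constraint relaxed, deciding feasibility is strongly NP-complete. This holds even if every alliance has exactly two carriers and $a_j<d_j$ for at most one lane.*

**Proof.** See Appendix A. □

If all alliances are singletons, or no lane has $a_j<d_j$, then (4) can be absorbed into (3). Feasibility without balancing is then polynomial by Theorem 2 of Lim et al. (2012), which is recalled in Section 4.1. Both restrictions in Theorem 1 are therefore sharp.

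When all prices equal 1, constraint (5) holds automatically. Hence feasibility of the FAPLCB itself is strongly NP-complete with identical prices, for every fixed $\alpha\ge0$. Lim et al. (2012, Section 3) remark that instances with identical prices are polynomially solvable. This is true when either quantity limit is relaxed, but it fails when both are present unless P = NP.

We next show what the balancing constraint adds. Consider instances with singleton alliances and $u_j=a_j=d_j/2$. For an integer $\rho\ge2$, a *$\rho$-solution* is a pair $(S,x)$ that satisfies (1), satisfies (5) with $\theta=\rho$, and obeys

$$\sum_{j\in J}x_{ij}\ge b_i/\rho\quad(i\in S),\qquad x_{ij}\le(1-1/\rho)d_j\quad(i\in S,\ j\in J).$$

Every feasible solution with $\theta\le\rho$ is a $\rho$-solution.

**Theorem 2.** *Consider instances with singleton alliances, $u_j=a_j=d_j/2$ on every lane, and three distinct prices. For every fixed integer $\rho\ge2$, it is strongly NP-hard to distinguish instances that are feasible with $\alpha=0$ from instances with no $\rho$-solution. For $\rho=2^{m+n}$ the distinction remains NP-hard. In both cases the instances can be required to admit a solution of (1)–(4).*

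**Proof.** See Appendix B. □

Theorem 3 of Lim et al. (2012) states that minimizing $\alpha$ is strongly NP-hard. Theorem 2 shows that the least feasible $\theta$ cannot be approximated within a factor $2^{m+n}$ in polynomial time unless P = NP. Without balancing, reducing the commitments by a factor $m$ already suffices to find a solution (Section 4.3).

**Theorem 3.** *Fix a subset of the four side constraints and relax the others. Deciding feasibility is strongly NP-complete if the subset contains the MQC constraint and at least two other constraints. For every other subset, a feasible solution can be found, or shown not to exist, in polynomial time.*

**Proof.** Theorem 1 covers the subset $\{(2),(3),(4)\}$ and, with unit prices, the set of all four constraints. In Theorem 2, constraints (3) and (4) coincide, so either may be deleted. This covers $\{(2),(3),(5)\}$ and $\{(2),(4),(5)\}$. Section 4.1 treats the remaining twelve subsets. □

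The last theorem shows that strong NP-hardness requires an unbounded number of lanes, unless P = NP.

**Theorem 4.** *Let the number $n$ of lanes be fixed.*

*(a) The FAPLCB can be solved optimally in pseudo-polynomial time.*

*(b) With the balancing constraint relaxed, feasibility is decidable in polynomial time if $n=1$. It is NP-complete if $n\ge2$, even for alliances of two carriers.*

*(c) With all constraints imposed and $\alpha$ part of the input, feasibility is NP-complete for every $n\ge1$.*

**Proof.** See Section 4.2 for the algorithms and Appendix C for the reductions. □

## 4. Solution methodology

### 4.1. The polynomial cases of Theorem 3

**The MQC constraint is relaxed.** For a given $S$, the lanes are now independent. Let $\gamma_j(S)$ be the least cost of serving lane $j$ with carriers of $S$ under (1), (3) and (4), or $+\infty$ if this is impossible. It is the value of a linear program. Call lane $j$ *violated* if

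$$\gamma_j(S)>\theta\, d_j\min_{i\in S}p_{ij}.$$

**Algorithm 1.** Carrier deletion

1. Set $S=I$.
2. If $S$ is empty, report infeasibility.
3. If no lane is violated, return $S$ and the cheapest allocation of each lane.
4. Choose a violated lane, delete from $S$ a carrier with the lowest price on it, and go to step 2.

Every feasible selection $S^*$ stays contained in $S$. To see this, suppose that $S^*\subseteq S$ and that step 4 deletes a member of $S^*$ because of lane $j$. Then $S^*$ and $S$ have the same lowest price on $j$, and $\gamma_j(S^*)\ge\gamma_j(S)$. So lane $j$ is violated for $S^*$, a contradiction. The algorithm is therefore correct, and it makes at most $m$ deletions.

**The MQC constraint is imposed with at most one other.** There are three cases. The MQC constraint alone is a special case of each.

- *Carrier limit.* This is Theorem 2 of Lim et al. (2012). For completeness, note that the carriers of a feasible $S$ can be replaced, in order of commitment, by the $|S|$ carriers with the smallest commitments. It suffices to solve $m$ linear programs.
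- *Alliance limit.* All freight of an alliance can be moved to its member with the smallest commitment. Keeping only these members gives the previous case with $u_j=a_j$.
- *Balancing constraint.* If some carrier has $b_i\le\sum_jd_j$, select it alone. Otherwise no carrier can be selected.

### 4.2. A fixed number of lanes

**Theorem 4(a).** Let $N\ge2$ be an upper bound on $m$, on all integer data, and on the numerator and denominator of $\theta$. Enumerate the at most $m^n$ vectors $\pi$ in which each $\pi_j$ is a price quoted on lane $j$. For a given $\pi$, keep only the carriers with $p_{ij}\ge\pi_j$ for all $j$, and replace (5) by

$$\sum_{i\in S}p_{ij}x_{ij}\le\theta\, d_j\pi_j\qquad(j\in J).\tag{6}$$

Every solution of this restricted problem is feasible for the FAPLCB. Conversely, every feasible solution arises when $\pi$ is its vector of lowest selected prices.

Optimal quantities may be fractional, so we bound their denominators. Fix $\pi$ and an optimal selection $S$ of the restricted problem. Constraints (1)–(4) describe flows with integer bounds in the layered network

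$$\text{source}\to\text{carriers}\to\text{alliance–lane pairs}\to\text{lanes}\to\text{sink}.$$

Their solution set is thus the convex hull of finitely many integer points.

Write $x$ as a convex combination of these points, and regard the coefficients as variables. After clearing the denominator of $\theta$ and adding slack variables to (6), we have a linear program with $n+1$ equations and integer data. One row of its matrix has entries in $\{0,1\}$. The others have entries between $0$ and $N^3$. Applying Cramer's rule to an optimal basis gives an optimal $x$ such that $Qx$ is integral for some integer $1\le Q\le(n+1)!\,N^{3n}$.

Enumerate $Q$ as well, and apply dynamic programming to the carriers, one alliance after another. For each lane, the state records the total load, the load of the current alliance, and the cost. These are multiples of $1/Q$ in $[0,N^2]$, so there are at most $(QN^2+1)^{3n}$ states per carrier.

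A transition either skips the next carrier or gives it a vector of multiples of $1/Q$ that satisfies (2) and (3). Discard states that exceed a demand, an alliance limit or a bound in (6). Reset the alliance loads whenever a new alliance begins. The cheapest final state satisfying (1), over all $\pi$ and $Q$, yields an optimal solution. If there is none, the instance is infeasible. For fixed $n$, the running time is polynomial in $N$.

**One lane without balancing.** Drop the lane index and put $S_k=S\cap A_k$. It is necessary that $b_i\le u$ for $i\in S_k$ and that $b(S_k)\le a$. Under these conditions, the attainable loads of alliance $k$ form the interval $[\,b(S_k),\min\{a,|S_k|u\}\,]$. Hence $S$ is feasible exactly when these conditions hold for all $k$ and

$$b(S)\le d\le\sum_k\min\{a,|S_k|u\}.$$

We may assume that $S_k$ consists of the $|S_k|$ members of $A_k$ with the smallest commitments. The right-hand side equals $sa+tu$, where $s$ counts the alliances with $|S_k|u\ge a$ and $t$ counts the selected carriers in the other alliances. A dynamic program over the alliances finds the least $b(S)$ for each of the at most $(m+1)^2$ pairs $(s,t)$. This decides feasibility in polynomial time.

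### 4.3. Reduced commitments

Without balancing, we can in polynomial time either prove infeasibility or satisfy (1), (3) and (4) while giving each selected carrier at least $b_i/m$. It suffices to solve the corresponding linear program for

$$S^0=\Big\{i: b_i\le\sum_j\min\{u_j,a_j\}\Big\}.$$

Indeed, suppose that the instance is feasible. Then $S^0$ contains a feasible selection. Start with $x_{ij}=\min\{u_j,a_j\}/m$ for $i\in S^0$. This meets the reduced commitments and exceeds no limit or demand. By increasing quantities, the load of lane $j$ can be raised continuously to $\sum_k\min\{a_j,|S^0\cap A_k|u_j\}$, which is at least $d_j$. Stop when it reaches $d_j$.

## 5. Conclusions

Minimum quantity commitments and the two quantity limits suffice to make feasibility strongly NP-complete. More generally, the commitments together with any two of the other three side constraints give a hard feasibility problem, and every combination that does not contain such a triple is tractable. For a shipper, removing the balancing rule alone therefore gives no worst-case guarantee of finding a feasible plan quickly.

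One question remains for the model without balancing. We do not know whether the factor $m$ in Section 4.3 can be replaced by a constant.

## Appendix A. Proof of Theorem 1

We pass through an auxiliary problem. For a positive integer $\Delta$, define

$$c(t,w)=\min\{t,w+\Delta\}-\min\{t,w\}=(t-w)^+-(t-w-\Delta)^+.$$

This number lies in $[0,\Delta]$. It equals $\Delta$ if $t\ge\Delta+1$ and $w\in\{0,1\}$.

**Window Sums.** The input consists of:

- positive integers $\Delta$ and $K$;
- integer item sizes $t_1,\dots,t_g\ge\Delta+1$;
- integers $w_1<\dots<w_r$, with $r\ge2$, $w_1=0$ and $w_2=1$;
- integer targets $\tau_1,\dots,\tau_r$, with $\tau_1=\tau_2=K\Delta$.

The question is whether some $P\subseteq\{1,\dots,g\}$ satisfies $\sum_{k\in P}c(t_k,w_j)=\tau_j$ for all $j$. The equation for $j=1$ says that $|P|=K$.

### A.1. Hardness of Window Sums

**Lemma 1.** *Window Sums is strongly NP-hard.*

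**Proof.** We reduce from Set Splitting. We are given sets $E_1,\dots,E_\mu\subseteq\{1,\dots,\nu\}$ of size two or three, with $\mu\ge1$. The question is whether the elements can be given colors $\chi_v\in\{0,1\}$ so that no set is monochromatic. This is NP-complete (Garey and Johnson, 1979, problem SP4).

We first encode the colors in an integer sequence, using only bounds on second differences and equalities between terms at distance $\Delta$. We then turn these conditions into items and targets.

*Step 1: the sequence.* Put $\Delta=6\nu+5$ and $L=(\mu+2)\Delta-1$. Consider integer sequences $f(0),\dots,f(L+1)$ with $f(0)=0$ and $f(L+1)=f(L)$. Define

$$\kappa(t)=2f(t)-f(t-1)-f(t+1)\qquad(1\le t\le L).$$

Since $f(s)-f(s-1)=\sum_{t=s}^L\kappa(t)$, the map $f\mapsto\kappa$ is a bijection onto $\mathbb Z^L$, with inverse

$$f(s)=\sum_{t=1}^L\kappa(t)\min\{t,s\}.\tag{7}$$

Cut the positions $0,\dots,L$ into rows $e=-1,0,\dots,\mu$ of length $\Delta$. For $-2\le s\le6\nu+2$, write $f_e(s)$ and $\kappa_e(s)$ for the values at position $(e+1)\Delta+s+2$. Row $0$ will choose the colors, and row $e\ge1$ will test $E_e$.

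Impose the following *links*.

- **(L1)** $f_e(s)=f_{e-1}(s)$ for $0\le e\le\mu$ and $s\in\{-2,-1,6\nu+1,6\nu+2\}$.
- **(L2)** $f_0(6v)=f_{-1}(6v)$ for $0\le v\le\nu$.
- **(L3)** $f_e(s)=f_{e-1}(s)$ for $1\le e\le\mu$, $1\le v\le\nu$ and $s\in\{6v-5,6v-1\}$.

Also impose the following *bounds*, where $1\le v\le\nu$ and $1\le e\le\mu$.

- **(B1)** $\kappa(t)=0$ for $1\le t\le\Delta$.
- **(B2)** $\kappa_0(6v-5)$ and $\kappa_0(6v-1)$ lie in $[0,1]$, and $\kappa_0(s)=0$ for $6v-4\le s\le6v-2$.
- **(B3)** $\kappa_e(s)=0$ for all $s\in\{6v-5,\dots,6v-1\}$ but one. The exception is $s=6v-3$ if $v\notin E_e$, and $s=6v-2$ if $v\in E_e$.
- **(B4)** $\kappa_e(-1)=0$ and $1\le\kappa_e(6\nu+1)\le3^{|E_e|}-2$.
- **(B5)** $-216\le\kappa(t)\le216$ at every position $1\le t\le L$ that has not yet received a bound.

*Step 2: such a sequence gives a valid coloring.* By (B1), $f$ is linear on $0,\dots,\Delta+1$. By (L1), $f(\Delta)=f(0)=0$. So row $-1$ is zero. All terms appearing in (L1) and (L2) are therefore zero.

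Put $\chi_v=f_0(6v-5)$. By (B2), $f_0$ is affine on $6v-5,\dots,6v-1$, with some integer slope $\sigma$. Since $f_0(6v-6)=f_0(6v)=0$, we get

$$\kappa_0(6v-5)=\chi_v-\sigma,\qquad\kappa_0(6v-1)=\chi_v+5\sigma.$$

Both numbers lie in $[0,1]$. Thus $|6\sigma|\le1$, so $\sigma=0$ and $\chi_v\in\{0,1\}$. By (L3), $f_e(6v-5)=f_e(6v-1)=\chi_v$ in every row $e\ge0$.

Fix $e\ge1$ and put $z_v=f_e(6v)$. Since $\kappa_e(-1)=-z_0$, we have $z_0=0$. For a given $v\ge1$, write $\chi=\chi_v$ and $\delta=\chi-z_{v-1}$. Condition (B3) forces the terms $f_e(6v-6),\dots,f_e(6v)$ to be

$$\begin{aligned}
&(\chi-\delta,\ \chi,\ \chi+\delta,\ \chi+2\delta,\ \chi+\delta,\ \chi,\ \chi-\delta)&&\text{if }v\notin E_e,\\
&(\chi-\delta,\ \chi,\ \chi+\delta,\ \chi+2\delta,\ \chi+3\delta,\ \chi,\ \chi-3\delta)&&\text{if }v\in E_e.
\end{aligned}\tag{8}$$

Hence $z_v=z_{v-1}$ if $v\notin E_e$, and $z_v=3z_{v-1}-2\chi_v$ if $v\in E_e$. It follows that $\kappa_e(6\nu+1)=-z_\nu$ is the integer whose base-three digits are $2\chi_v$, for $v\in E_e$ in increasing order. This integer lies in $[0,3^{|E_e|}-1]$, and it is an endpoint exactly when $E_e$ is monochromatic. By (B4), $E_e$ is not monochromatic.

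*Step 3: a valid coloring gives such a sequence.* Set row $-1$ and all terms in (L1) and (L2) to zero. Set $f_0(s)=\chi_v$ for $6v-5\le s\le6v-1$. Fill each row $e\ge1$ by (8), starting from $z_0=0$. The computations of Step 2 verify the links and (B1)–(B4).

Throughout, $-26\le z_v\le0$ and $0\le\delta\le27$. All terms therefore lie in $[-26,82]$. This gives $|\kappa(t)|\le216$, which is (B5).

*Step 4: items and targets.* Write the bounds as $\ell_t\le\kappa(t)\le\ell'_t$. Each link has the form $f(w+\Delta)=f(w)$. Let $w_1<\dots<w_r$ be the values of $w$ that occur. By (L1), $w_1=0$ and $w_2=1$.

Create $\ell'_t-\ell_t$ items of size $t$ for each $t$, and set

$$K=-\sum_t\ell_t,\qquad\tau_j=-\sum_t\ell_t\,c(t,w_j).$$

By (B1), all sizes exceed $\Delta$ and $\tau_1=\tau_2=K\Delta$. The only positive lower bounds are the $\mu$ ones in (B4), and every row $e\ge1$ also has a lower bound of $-216$. Hence $K>0$.

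Choosing $y_t$ items of size $t$ corresponds to taking $\kappa(t)=\ell_t+y_t$. These choices produce exactly the integer vectors $\kappa$ within the bounds. If $P$ is the chosen set, (7) gives

$$\sum_{k\in P}c(t_k,w_j)-\tau_j=\sum_t\kappa(t)\,c(t,w_j)=f(w_j+\Delta)-f(w_j).$$

So $P$ solves Window Sums exactly when $f$ satisfies all links. The number of items and the absolute values of all data are polynomial in $\mu+\nu$. □

### A.2. From Window Sums to freight allocation

Each item becomes an alliance of a *light* and a *heavy* carrier, and choosing the item means selecting both. The lanes will give only upper bounds on the window sums. We choose the heavy commitments so that the slacks of these bounds add up to zero, which forces equality in each.

Given an instance of Window Sums, put

$$c_{kj}=c(t_k,w_j),\qquad\bar c_k=\frac1r\sum_jc_{kj},\qquad\bar\tau=\frac1r\sum_j\tau_j,\qquad B=\Delta+w_r+\max_kt_k.$$

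The light carrier of alliance $k$ has commitment $t_k$. The heavy carrier has commitment

$$h_k=\Delta+B-\bar c_k.$$

Since $\bar c_k\le\Delta$, we have $h_k\ge t_k$ and $h_k-\Delta>w_r$.

For $P\subseteq\{1,\dots,g\}$ and $1\le j\le r$, define

$$F_j(P)=\sum_{k\notin P}(t_k-\Delta-w_j)^++\sum_{k\in P}\big[(t_k-w_j)^++h_k-\Delta-w_j\big],$$

$$R_j=\sum_{k=1}^g(t_k-\Delta-w_j)^++K(B-w_j)+\tau_j-\bar\tau.$$

**Lemma 2.** *If $P$ solves Window Sums, then $F_j(P)=R_j$ for all $j$. Conversely, if $|P|\ge K$ and $F_j(P)\le R_j$ for all $j$, then $P$ solves Window Sums.*

**Proof.** Let $\varepsilon_j=\sum_{k\in P}c_{kj}-\tau_j$, and let $\bar\varepsilon$ be the mean of these numbers. The definitions give

$$F_j(P)-R_j=(|P|-K)(B-w_j)+\varepsilon_j-\bar\varepsilon.\tag{9}$$

The first claim follows at once. For the second, sum (9) over $j$ to obtain $(|P|-K)\sum_j(B-w_j)\le0$. As $B>w_r$, this gives $|P|=K$. Now (9) yields $\varepsilon_j\le\bar\varepsilon$ for every $j$, so all $\varepsilon_j$ are equal. Their common value is $\varepsilon_1=(|P|-K)\Delta=0$. □

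Create $r+1$ lanes as in Table 1.

**Table 1.** Lanes of the constructed instance.

| Lane $j$ | $d_j$ | $u_j$ | $a_j$ |
|---|---|---|---|
| $1$ | $g\Delta$ | $\Delta$ | $\Delta$ |
| $2,\dots,r$ | $R_{j-1}-R_j$ | $w_j-w_{j-1}$ | $d_j$ |
| $r+1$ | $R_r$ | $d_j$ | $d_j$ |

Lanes $j+1,\dots,r+1$ have total demand $R_j$. Since $t_k\ge\Delta+1$ and $\tau_1=\tau_2$, lane 2 has $d_2=g+K$ and $u_2=1$.

*A solution of Window Sums gives an allocation.* Let $P$ be a solution. Select all light carriers, and the heavy carriers of the alliances in $P$. On lane 1, give $\Delta$ to the heavy carrier of alliance $k$ if $k\in P$, and to the light carrier otherwise.

Let $\beta_i\ge0$ be the part of the commitment of selected carrier $i$ that is still unmet. These numbers are $t_k-\Delta$ for $k\notin P$, and $t_k$ and $h_k-\Delta$ for $k\in P$. By Lemma 2,

$$\sum_{i\in S}(\beta_i-w_j)^+=F_j(P)=R_j\qquad(1\le j\le r).$$

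Set

$$x_{ij}=(\beta_i-w_{j-1})^+-(\beta_i-w_j)^+\quad(2\le j\le r),\qquad x_{i,r+1}=(\beta_i-w_r)^+.$$

These quantities lie in $[0,u_j]$. They sum to $\beta_i$ for carrier $i$ and to $d_j$ for lane $j$. Thus (1)–(4) hold.

Because $K\ge1$, some heavy carrier is selected. It receives $u_j$ on each lane $2\le j\le r$ and a positive amount on lane $r+1$. So every yes-instance gives $d_j\ge u_j>0$ on all lanes. If Table 1 violates this condition, the input is a no-instance. The reduction then outputs a fixed infeasible instance instead: one lane of demand 1, and one alliance of two carriers with commitments 2.

*An allocation gives a solution of Window Sums.* Let $(S,x)$ satisfy (1)–(4), and let $P$ be the set of alliances with both carriers selected. Lane 1 requires a selected carrier from every alliance, so $|S|=g+|P|$. Lane 2 requires $|S|\ge g+K$. Hence $|P|\ge K$.

Fix $j\le r$. On lanes $1,\dots,j$ together, a carrier receives at most $\Delta+w_j$. An alliance receives at most $\Delta+2w_j$, because $a_1=\Delta$. We bound from below the freight of alliance $k$ on the remaining lanes.

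- If $k\notin P$, its selected carrier has commitment at least $t_k$. It therefore receives at least $(t_k-\Delta-w_j)^+$ on those lanes.
- If $k\in P$, consider first the heavy carrier alone and then both carriers. On those lanes the alliance receives at least
$$\max\{h_k-\Delta-w_j,\ h_k+t_k-\Delta-2w_j\}=h_k-\Delta-w_j+(t_k-w_j)^+.$$

Summing over the alliances gives $F_j(P)\le R_j$. By Lemma 2, $P$ solves Window Sums.

Finally, multiply all commitments, demands and limits by $r$ to make them integers. For the instances of Lemma 1, all numbers remain polynomially bounded. Each alliance has two carriers, and only lane 1 can have $a_j<d_j$. This proves Theorem 1. □

## Appendix B. Proof of Theorem 2

Take an instance of Satisfiability with $\nu\ge1$ variables, and add the clause $v\vee\neg v$ for every variable $v$. Create two *base carriers* $o$ and $o'$, and two *literal carriers* for each of the $2\nu$ literals. Each carrier forms its own alliance.

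Let $s$ be the number of clauses plus $4\nu$, and put

$$\Lambda=\rho(2s+1),\qquad H=2\nu\rho\Lambda+1.$$

Note that $H>\rho^2$. Base carriers have commitment 1, and literal carriers have commitment $\Lambda$. The lanes are given in Table 2. All prices not listed are $H^2$, and $u_j=a_j=d_j/2$.

**Table 2.** Lanes and prices.

| One lane for each | Demand | Price $1$ | Price $H$ |
|---|---|---|---|
| literal carrier $i$ | $2$ | $o$ and $o'$ | $i$ |
| clause | $2$ | $o$ and the carriers of its literals | none |
| variable $v$ | $2\Lambda$ | the carriers of $v$ | the carriers of $\neg v$ |

Splitting every lane equally between $o$ and $o'$ satisfies (1)–(4).

*Suppose that the formula is satisfiable.* Select $o$, $o'$ and the carriers of all true literals. Every lane then has at least two selected carriers at its lowest selected price. Split its demand equally between two of them. Each selected literal carrier receives $\Lambda$ on the lane of its variable, and each base carrier receives at least 1. The solution is feasible with $\alpha=0$.

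*Suppose that $(S,x)$ is a $\rho$-solution.* Call a selected carrier *cheapest* on a lane if no selected carrier quotes less there. Any other selected carrier quotes at least $H$ times the lowest selected price. By (5), the carriers that are not cheapest on lane $j$ together receive at most

$$\rho d_j/H<d_j/\rho.\tag{10}$$

A single carrier receives at most $(1-1/\rho)d_j$. So every lane has at least two cheapest carriers, and in particular $|S|\ge2$.

Both base carriers are selected. Otherwise $S$ would contain a literal carrier $i$, and the lane of $i$ would have exactly one cheapest carrier.

On a clause lane, $o$ is cheapest and $o'$ is not. So a carrier of some literal of that clause is selected. In particular, for each variable $v$, a carrier of $v$ or of $\neg v$ is selected. Hence only carriers of these two literals can be cheapest on the lane of $v$.

Suppose that carriers of both $v$ and $\neg v$ are selected. A selected carrier of $\neg v$ is then cheapest on no variable lane. The other lanes have total demand $2s$. By (10), this carrier receives at most

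$$2s+2\nu\rho\Lambda/H<2s+1=\Lambda/\rho,$$

a contradiction. The literals with selected carriers therefore form a satisfying assignment.

For fixed $\rho$, all numbers are polynomial in the size of the formula. The values of $m$ and $n$ do not depend on $\rho$, so for $\rho=2^{m+n}$ the construction still takes polynomial time. □

## Appendix C. Hardness in Theorem 4

We are given positive integers $s_1,\dots,s_g$ with sum $C$, where $g\ge2$, and integers $1\le K\le g$ and $1\le T\le C$. The question is whether some index set $P$ has $|P|=K$ and $s(P)=T$, where $s(P)=\sum_{k\in P}s_k$. This is NP-complete, since it contains Partition into halves of equal cardinality (Garey and Johnson, 1979, problem SP12).

**Part (b).** Put $U=2gC+1$. Alliance $k$ has a light carrier with commitment $U-2C+2s_k$ and a heavy carrier with the larger commitment $U+C-s_k$. Let $W$ be the sum of the light commitments. The two lanes have

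$$d_1=W+KU-2T,\quad u_1=U,\quad a_1=2U-2C,\qquad d_2=u_2=a_2=KC+T.$$

Note that $d_1\ge(g+K)U-2gC>(g+K-1)U$.

Given a solution $P$, place every light commitment on lane 1. For $k\in P$, give the heavy carrier $U-2s_k$ on lane 1 and $C+s_k$ on lane 2. This satisfies (1)–(4).

Conversely, take a feasible solution, and let $P$ index the alliances with both carriers selected. Lane 1 forces $|S|\ge g+K$, so $|P|\ge K$. For $k\in P$, the two commitments together exceed $a_1$ by $C+s_k$. Lane 2 therefore gives

$$|P|\,C+s(P)\le KC+T.$$

Since $s(P)>0$ and $T\le C$, it follows that $|P|=K$ and $s(P)\le T$. Every alliance must then have a selected carrier, so

$$W+K(U+C)-s(P)\le b(S)\le d_1+d_2=W+K(U+C)-T.$$

Hence $s(P)=T$.

For $n>2$, multiply all quantities by $n-1$ and divide lane 2 into $n-1$ equal lanes with $u_j=a_j=d_j$.

**Part (c).** For $n\ge2$, use part (b) with unit prices. For $n=1$, take carriers $0,\dots,g$ in singleton alliances, and set

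$$u=(C+1)^2,\qquad d=a=(K+1)u-C-T,\qquad\theta=1+uT/d.$$

Carrier 0 has commitment $u-C$ and price 1. Carrier $k\ge1$ has commitment $u-s_k$ and price $1+s_k$.

Given a solution $P$, select $\{0\}\cup P$ and give each carrier its commitment. The load is $d$ and the cost is at most $d+uT=\theta d$, so this is feasible.

Conversely, let $(S,x)$ be feasible. Since $d>Ku$, we have $|S|\ge K+1$. Since $|S|u-2C\le b(S)\le d$ and $u>2C$, we have $|S|=K+1$. If $0\notin S$, then $b(S)\ge(K+1)u-C>d$, which is impossible. So $S=\{0\}\cup P$ with $|P|=K$, and $b(S)\le d$ gives $s(P)\ge T$. Finally, (2) and (5) give

$$u\,s(P)-C^2\le\sum_{k\in P}s_kx_k\le uT.$$

As $u>C^2$ and $s(P)$ is an integer, $s(P)\le T$. Hence $s(P)=T$. □
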